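# EXACT ASYMPTOTIC RISK OF WEIGHT-COUPLED UNFOLDED ISTA TRAINED BY GRADIENT DESCENT ON VERY SPARSE SIGNALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Optimization guarantees for unfolded ISTA give conditions under which the training loss vanishes, but leave open whether the trained network recovers new signals. We determine both the training loss and the test error of weight-coupled unfolded ISTA with exact soft-thresholding. The network starts at the ISTA weights, its thresholds follow a fixed decreasing schedule, and all its weights are trained by gradient descent. We work asymptotically, with an incoherent $n\times m$ matrix, Gaussian noise of variance $\sigma^2$, sparsity $k$ at most a small power of $n$, and nonzero entries polynomially above the noise. Suppose there are $P\sim\alpha mn/k$ training samples with uniformly random supports. For $\alpha<1$, the loss converges linearly to zero and the test error is asymptotically $k\sigma^2/(1-\alpha)$. For $\alpha>1$, the loss stalls at an explicit level and the test error is asymptotically $k\sigma^2\alpha/(\alpha-1)$, for at least a small power of $n$ epochs. In both cases training improves on the initial ISTA by a factor of order at least $\log n$. With weights shared across layers and a large final threshold drop, the plateau is permanent. If the amplitudes also have a density, no shared weights fit the data when $\alpha>1$.

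***Index Terms*—** Algorithm unfolding, optimization guarantee, generalization, double descent, sparse recovery

## 1. INTRODUCTION

Algorithm unfolding turns an iterative solver for an inverse problem, such as the iterative soft thresholding algorithm (ISTA), into a trainable network [1, 2]. Its premise is that one can start from the solver, run gradient descent on examples, and end with a better solver.

Pu, Eldar and Rodrigues [3] studied the optimization half of this premise. Using the Polyak-Łojasiewicz* (PL*) framework of [5], they stated that the training loss vanishes when the number of samples is below a threshold. Shah et al. [4] developed the analysis for smoothed soft-thresholding and Gaussian initialization. These works give sufficient conditions only, and [3] closes by asking how optimization and generalization interact.

We answer this question for weight-coupled unfolded ISTA, in an asymptotic regime with incoherent measurements and very sparse signals well above the noise. From the ISTA weights, gradient descent reaches zero loss at a linear rate below $P=mn/k$ samples and stalls above it, at least for a small power of $n$ epochs. On both sides we compute the test error, including its leading constant. It is a constant multiple of the oracle error $k\sigma^2$, whereas the initial network loses a logarithmic factor.

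This differs from [6–8], which prove that good weights or gates exist, and from [9, 10], which bound generalization errors over a class of networks. Neither group analyzes training. The closest learning guarantee we know is that of Karan et al. [11], who match Bayes approximate message passing under product priors by training wide scalar denoisers one layer at a time. We train the weight matrices of all layers jointly, under a different signal model, and follow the error across the interpolation threshold. Song et al. [12] prove convergence of the training loss for a learned optimizer on quadratic problems.

Several ingredients are borrowed. The risk curve comes from the variance formula for minimum-norm least squares [13, 14]; our work lies in showing that it governs a deep nonsmooth network whose weights move substantially. That extra gain can offset shrinkage was observed in [8]. We also use the PL* path-length argument [5], the support induction of [6], and leave-one-out trajectories in the manner of [15].

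Section 2 sets up the problem, Section 3 states the guarantees, Section 4 proves them, and Section 5 concludes.

## 2. PROBLEM FORMULATION

We observe

$$y=Ax+e,\qquad e\sim\mathcal N(0,\sigma^2I_n),\tag{1}$$

where $A\in\mathbb R^{n\times m}$ has columns $a_1,\dots,a_m$. Starting from $x^0=0$, the network computes

$$x^l=\mathcal S_{\lambda_l}\big(x^{l-1}+W^l(y-Ax^{l-1})\big),\qquad l=1,\dots,L,\tag{2}$$

where $\mathcal S_\lambda(z)=\operatorname{sign}(z)\max(|z|-\lambda,0)$. This is the ISTA layer of [3] under the coupling $W_2^l=I-W_1^lA$ of [6]. The network is *untied* if the $W^l\in\mathbb R^{m\times n}$ are separate parameters, and *tied* if they are one shared matrix. The vector $\mathbf w$ collects the free weights. The thresholds are not trained.

Given samples $(x_p,y_p)$, $p=1,\dots,P$, we run

$$\mathbf w(t+1)=\mathbf w(t)-\frac{\eta}{n\lambda_L^2}\nabla\mathcal L(\mathbf w(t)),\qquad \mathcal L(\mathbf w)=\frac12\sum_{p=1}^P\|x^L(y_p)-x_p\|^2.\tag{3}$$

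The gradient is computed by backpropagation, with any value in $[0,1]$ as the derivative of $\mathcal S_\lambda$ at $\pm\lambda$. We initialize at $W^l=A^\top$, which is ISTA with unit step size. The test error at a signal $x$ is

$$\mathcal R(\mathbf w,x)=\mathbb E_e\|x^L(Ax+e)-x\|^2 .$$

We let $n\to\infty$ under the following assumptions, with fixed constants $B,\delta,\alpha,\theta,C_0$.

- **A1 (matrix).** We have $n\le m\le n^B$, the columns have unit norm, $|\langle a_i,a_j\rangle|\le n^{\delta-1/2}$ for $i\ne j$, and $\|A\|^2\le n^\delta m/n$.
- **A2 (data).** We have $1\le k\le n^\delta$ and $0<\sigma\le n^{-2/B}$. Let $\mathcal X$ be the set of vectors with exactly $k$ nonzero entries, each of magnitude in $[n^{1/B}\sigma,1]$. The $x_p$ are i.i.d. from any law on $\mathcal X$ with uniformly distributed support set. The noises are independent of each other and of the $x_p$. Finally, $Pk/(mn)\to\alpha$.
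- **A3 (thresholds).** We have $\lambda_L=\omega\sigma$ with $C_0\sqrt{\log n}\le\omega\le\log n$, and $\lambda_l=\theta\,2^{L-1-l}\lambda_L$ for $0\le l<L$. The depth satisfies $\lambda_0\ge1$ and $L\le n^\delta$.

Gaussian matrices with normalized columns satisfy A1 with probability tending to one. The choice $\theta=2$ halves the threshold at every layer.

## 3. OPTIMIZATION AND GENERALIZATION GUARANTEES

### 3.1. Guarantees for the trained network

Define $t_0=(\log n)^4$ and

$$\rho(\alpha)=\frac1{1-\alpha}\quad(\alpha<1),\qquad \rho(\alpha)=\frac{\alpha}{\alpha-1}\quad(\alpha>1).$$

**Theorem 1:** For every $B\ge2$ there are $\delta>0$ and $\theta_0$ with the following property. Fix $\alpha>0$ with $\alpha\neq1$, and fix $\theta\ge1$, with $\theta\ge\theta_0$ if the network is tied. Then there are $C_0,\eta_0,c>0$ such that, under A1–A3 and for any fixed $\eta\in(0,\eta_0]$, the following hold with probability tending to one.

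- **Before training:** $\mathcal R(\mathbf w(0),x)=(1+o(1))\,\omega^2k\sigma^2$.
- **Below the threshold:** If $\alpha<1$, then for all $t\ge0$,
$$\mathcal L(\mathbf w(t))\le(1-c\eta/\omega^2)^t\,\mathcal L(\mathbf w(0)),\tag{4}$$
and for all $t\ge t_0$,
$$\mathcal R(\mathbf w(t),x)=(\rho(\alpha)+o(1))\,k\sigma^2.\tag{5}$$
- **Above the threshold:** If $\alpha>1$, then (5) and
$$\mathcal L(\mathbf w(t))=(1+o(1))\,(Pk-mn)\sigma^2/2\tag{6}$$
hold for $t_0\le t\le n^\delta$. For the tied network they hold for all $t\ge t_0$.

The $o(1)$ terms are uniform over $x\in\mathcal X$ and over the stated epochs.

For the tied network, a dimension count shows that no other training method has a larger threshold.

**Theorem 2:** Assume A2, and suppose that the nonzero entries of $x_p$ have a joint density given the support. If $Pk>mn$, then almost surely no tied weights achieve $\mathcal L=0$.

### 3.2. Comparison with ISTA and with the best estimator

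No estimator has worst-case error below $(1-o(1))k\sigma^2$ on $\mathcal X$. To see this, fix a support and give its entries independent priors on $[1/2,1]$ that vanish at the endpoints and have finite Fisher information $J$. Even if the other entries are revealed, each entry is observed in $\mathcal N(0,\sigma^2)$ noise. The van Trees inequality [18] bounds its mean squared error below by $1/(\sigma^{-2}+J)$. Three consequences follow.

First, training improves the algorithm. The initial network is a factor $\omega^2\ge C_0^2\log n$ above this lower bound, and the trained network is a factor $\rho(\alpha)$ above it. The improvement holds at every signal in $\mathcal X$, whatever amplitudes and signs appeared in training. The proof identifies the cause: the last-layer gains $(W^LA)_{ii}$ rise from $1$ to at least $1+c$, and the shrinkage of earlier layers then cancels that of the last.

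Second, zero training loss is compatible with nearly optimal recovery. For small fixed $\alpha$, the network fits order $mn/k$ noisy samples exactly, and its error is within a factor $1/(1-\alpha)+o(1)$ of the minimax error.

Third, the test error is not monotone in the number of samples. The factor $\rho(\alpha)$ diverges exactly at the optimization threshold, and tends to one as $\alpha\to0$ or $\alpha\to\infty$.

## 4. PROOFS

We compare the network with a polynomial model in which all signs are fixed, and that model with one in which the rows of the weights decouple.

### 4.1. Conventions and auxiliary models

Put
$$\epsilon=1/\omega,\quad \epsilon_l=\sigma/\lambda_l\le\epsilon,\quad \theta_l=\lambda_{l-1}/\lambda_l,\quad T=\lfloor n^\delta\rfloor,\quad q=2^{-50B^2},\quad\theta_0=16/q.$$
Let $g_p=e_p/\sigma$, let $S_p$ be the support of $x_p$, and let $I_i=\{p:i\in S_p\}$.

Constants $C,c>0$ depend only on $B,\alpha,\theta$. Throughout, $n$ is large and $\eta_0\le 1$ is small. We write $X\prec Y$ if $|X|\le n^{C_B\delta}Y$, where $C_B$ depends only on $B$. We choose $\delta$ so that each of the finitely many factors $n^{C_B\delta}$ below is at most $n^{1/(100B)}$.

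Each probabilistic estimate on the training data fails with probability $O(n^{-10B})$. By a union bound, we assume they hold for all rows, columns, samples, layers and epochs $t\le T$. In particular $|I_i|=(\alpha+o(1))n$, $\|g_p\|\le2\sqrt n$ and $\langle a_i,g_p\rangle\prec1$.

Write row $i$ of $W^l$ as
$$w_i^l=(1-\beta_i^l)a_i+u_i^l,\qquad u_i^l\perp a_i .$$
Let $w_i$ collect the free parameters of row $i$ in all layers. Then $(\beta,u)$ are orthonormal coordinates for $w_i$, and the initialization is their origin.

For a constant $R$ fixed in Lemma 1, let $\mathcal D$ be the ball $\|(\beta,u)\|\le R+1$, intersected with $\{|\beta|\le q/2\}$ in the tied case. On $\mathcal D$, a product over any $j$ distinct layers satisfies

$$\prod\theta_l|\beta^l|\le Cq^j.\tag{7}$$

This is immediate in the tied case. In the untied case, the AM–GM inequality gives $\prod|\beta^l|\le((R+1)^2/j)^{j/2}$, which implies (7).

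**Fixed-sign model.** For a support $S$, signs $s\in\{\pm1\}^S$ and normalized noise $g$, define $h^0=\epsilon_0A_S^\top g$ and

$$h^l=M^lh^{l-1}+\epsilon_l(W^lg)_S-s,\qquad M^l=\theta_l(I-W^lA)_{SS}.\tag{8}$$

The normalized error $(x^l-x)_S/\lambda_l$ follows this recursion whenever the network has the correct support and signs. Apply (8) to each training sample, and set $H=n^{-1/2}(h_p^L)_{p\le P}$ and $F=\frac12\|H\|^2$.

**Decoupled model.** Define $\bar h,\bar H,\bar F$ in the same way after deleting the off-diagonal entries of each $M^l$. For one row, let $v_0=0$, $b_0=0$ and
$$v_l=\beta^lv_{l-1}+u^l,\qquad b_l=\theta_l\beta^lb_{l-1}+1,\qquad \Phi(w_i)=(v,b)=(v_L,b_L).$$
By (7), the $v_l$ and $b_l$, and the derivatives of $\Phi$ up to order two, are bounded on $\mathcal D$ uniformly in $L$. Since $\theta_l\epsilon_{l-1}=\epsilon_l$, induction on $l$ gives

$$\bar h_i^L=\epsilon\langle a_i+v,g\rangle-b\,s_i.\tag{9}$$

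Hence $\bar F=\sum_if_i(w_i)$, where $f_i=Q\circ\Phi$ and

$$Q(v,b)=\frac{\|r\|^2}{2n},\qquad r=\epsilon(\xi+Zv)-bs.\tag{10}$$

In (10), $\xi=(\langle a_i,g_p\rangle)_{p\in I_i}$, $s=(\operatorname{sign}x_{p,i})_{p\in I_i}$, and the rows of $Z$ are the projections of the $g_p$ onto $a_i^\perp$. Given the targets, $\xi$ and $Z$ are independent and standard Gaussian. Let $Q^*=\min Q$.

### 4.2. Training one decoupled row

The singular values of an $N\times d$ standard Gaussian matrix, $N\ge d$, lie within $\sqrt d+\tau$ of $\sqrt N$ with probability at least $1-2e^{-\tau^2/2}$ [16]. Each diagonal entry of its inverse Gram matrix has the law $1/\chi^2_{N-d+1}$. Together with concentration of linear and quadratic forms in $\xi$, these facts give $\|\xi\|+\|Z\|\le C\sqrt n$ and the following.

- If $\alpha<1$, then $K=ZZ^\top\succeq cnI$, $Q^*=0$, and
$$\xi^\top K^{-1}\xi=\tfrac{\alpha}{1-\alpha}+o(1),\qquad s^\top K^{-1}\xi=o(1).\tag{11}$$
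- If $\alpha>1$, then $[Z,s]^\top[Z,s]\succeq cnI$, and the minimizer $(v^*,b^*)$ of $Q$ satisfies
$$\|v^*\|^2=\tfrac1{\alpha-1}+o(1),\qquad b^*=o(\epsilon),\qquad Q^*=\tfrac{\epsilon^2}2(\alpha-1+o(1)).\tag{12}$$

For (12), rotation invariance lets us replace $s$ by an independent Gaussian vector rescaled to the same length. Given $X=[Z,-s]$, the vector $(v^*,b^*/\epsilon)$ is centered Gaussian with covariance $(X^\top X)^{-1}$. This matrix has norm $O(1/n)$ and trace $1/(\alpha-1)+o(1)$. Also $2nQ^*/\epsilon^2$ has the law $\chi^2_{|I_i|-n}$.

In both cases the singular value bounds imply

$$Q-Q^*\le C\big(\epsilon^{-2}\|\nabla_vQ\|^2+|\nabla_bQ|^2\big).\tag{13}$$

**Lemma 1:** Let $\bar w_i(t)$ be gradient descent on $f_i$ with step $\eta$, started at the initialization.

(a) The iterates stay in $\mathcal D$, at distance at least $c$ from its boundary, and $\sum_t\eta\|\nabla Q(\Phi(\bar w_i(t)))\|\le C$.

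(b) They converge, with $\|\bar w_i(t)-\bar w_i(\infty)\|\le C\omega e^{-c\eta\epsilon^2t}$. At the limit, $Q=Q^*$, $b=o(\epsilon)$, $1+\|v\|^2=\rho(\alpha)+o(1)$ and $\beta^L\le-c$.

(c) For $t\le T$, we have $\langle\bar w_i^l(t),a_j\rangle\prec n^{-1/2}$ for $j\neq i$, and $\langle\bar w_i^l(t),g_p\rangle\prec1$ for $p\in I_i$.

*Proof.* Drop the index $i$. Until $R$ is fixed, only constants written $C_R$ may depend on it. We argue by induction while the iterates lie in the ball of radius $R$, with $\beta\in[-q/4,0]$ in the tied case.

For $\eta_0$ small in terms of $R$, the next iterate lies in $\mathcal D$, and $\Delta_t=f(\bar w(t))-Q^*$ decreases by at least $\frac\eta2\|\nabla f\|^2$. Consequently, whenever $\|\nabla f\|^2\ge\kappa\Delta_t$,

$$\Delta_{t+1}\le(1-\eta\kappa/2)\Delta_t,\qquad \eta\|\nabla f\|\le4\kappa^{-1/2}\big(\sqrt{\Delta_t}-\sqrt{\Delta_{t+1}}\big).\tag{14}$$

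Differentiating in $u^L$, or in the shared $u$, shows that $\|\nabla f\|\ge\frac12\|\nabla_vQ\|$. In the untied case,

$$\frac{\partial f}{\partial\beta^l}=\Big(\prod_{j>l}\beta^j\Big)\Big[\frac{\lambda_{l-1}}{\lambda_L}b_{l-1}\nabla_bQ+\langle v_{l-1},\nabla_vQ\rangle\Big].\tag{15}$$

In the tied case, $b=1+\theta\beta\sum_{j=0}^{L-2}(2\beta)^j$. Thus $db/d\beta\ge\theta/2$ on $\mathcal D$, $b(0)=1$ and $b(-q/4)\le-1$.

*Phase 1: removing the bias.* Initially $b=1$ and $v=0$. Let $t_1$ be the first epoch with $b\le C_1\epsilon$, where $C_1$ is large and independent of $R$. We claim that up to $t_1$ we have $\|v\|\le1$, $\beta^L\le0$, and, in the untied case, $\beta^l\ge0$ for $l<L$.

Suppose this holds up to some $t<t_1$. Then (10) gives
$$\alpha b/2\le\nabla_bQ\le2\alpha b,\qquad\|\nabla_vQ\|\le C\epsilon b,\qquad Q\le Cb^2 .$$
In the untied case $b_l\ge1$ for $1\le l<L$. So the bracket in (15) is zero for $l=1$, and at least $\alpha b/2-C_R\epsilon b\ge\alpha b/4$ for $l\ge2$. The signs of the $\beta^l$ are therefore preserved. In the tied case, likewise, $\partial f/\partial\beta\ge\alpha b/4$.

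Hence (14) holds with $\kappa=c$. The path length and $\sum\eta b$ are at most $C$. The coordinates $u$ move by at most $C_R\epsilon\sum\eta b=o(1)$, which preserves $\|v\|\le1$ and proves the claim.

The bound on $\sum\eta b$ makes $t_1$ finite. One step changes $b$ by at most $C_R\eta b\le b/2$, so $b$ stays positive up to $t_1$. Thus $f(\bar w(t_1))\le C\epsilon^2$.

*Phase 2: fitting the noise.* For $t\ge t_1$, the bounds $f\le C\epsilon^2$ and $\|v\|\le C_R$ give $|b|\le C_R\epsilon$. In the untied case, $b=1+\theta\beta^Lb_{L-1}$ then forces $|\partial b/\partial\beta^L|=\theta|b_{L-1}|\ge1/(2R)$. In the tied case, $db/d\beta\ge\theta/2$. In both cases the chain rule and $\|\nabla_vQ\|\le2\|\nabla f\|$ give $|\nabla_bQ|\le C_R\|\nabla f\|$. By (13) and $\epsilon\to0$,
$$\Delta_t\le(C\epsilon^{-2}+C_R)\|\nabla f\|^2\le2C\epsilon^{-2}\|\nabla f\|^2 .$$
So (14) holds with $\kappa=c\epsilon^2$, where $c$ is independent of $R$. Since $\Delta_{t_1}\le C\epsilon^2$, this phase also has path length at most $C$.

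Now fix $R$ larger than the sum of the two path-length bounds. In the tied case, $-1<b\le1$ in both phases keeps $\beta$ in $[-q/4,0]$. This closes the induction. In both phases $\|\nabla Q\|\le C\|\nabla f\|$, which proves (a).

The rate in (b) and the equality $Q=Q^*$ follow from (14). In Phase 2, $b=1+\theta\beta^Lb_{L-1}=o(1)$ gives $|\beta^L|\ge c$. For small $\eta_0$ one step cannot cross this gap, so $\beta^L\le-c$. If $\alpha>1$, the rest of (b) is (12).

Let $\alpha<1$. Every update of $u^l$ is a multiple of $Z^\top r(t)$, so by (7),
$$v(\infty)=Z^\top\chi,\qquad\chi=-\frac{\eta\epsilon}n\sum_t\gamma_tr(t),\qquad|\gamma_t|\le C,$$
for some scalars $\gamma_t$. Since $\nabla_bQ=-s^\top r/n$, part (a) gives $s^\top\chi=O(\epsilon)$. Zero residual means $K\chi=\omega bs-\xi$, and therefore
$$\omega b\;s^\top K^{-1}s=s^\top\chi+s^\top K^{-1}\xi=o(1).$$
As $c\le s^\top K^{-1}s\le C$, we get $\omega b=o(1)$. Then (11) gives
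$$\|v\|^2=(\omega bs-\xi)^\top K^{-1}(\omega bs-\xi)=\tfrac\alpha{1-\alpha}+o(1).$$

For (c), condition on the targets. Rotating the rows of $Z$ within $a_i^\perp$ rotates $u^l(t)$, so the direction of $u^l(t)$ is uniform. With (a) and A1, this gives the first bound.

Next, applying to $(\xi,Z)$ a rotation of $\mathbb R^{I_i}$ that fixes $s$ leaves $f$ unchanged and rotates $Zu^l(t)$. So the component of $Zu^l(t)$ orthogonal to $s$ has uniform direction. Since $\|Zu^l(t)\|\le C\sqrt n$, that component has entries $O(\sqrt{\log n})$, and the component along $s$ has entries $O(1)$. This gives the second bound. ∎

### 4.3. The coupling between rows

Let $\Gamma=F-\bar F$. For $1\le\Lambda\le n^{1/20}$, let $\mathcal G(\Lambda)$ be the convex set of weights such that, for all $i$ and $l$,
$$w_i\in\mathcal D,\qquad|\langle w_i^l,a_j\rangle|\le\Lambda n^{-1/2}\ \ (j\ne i),\qquad|\langle w_i^l,g_p\rangle|\le\Lambda\ \ (p\in I_i).$$
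We write $D$ for the Jacobian in $\mathbf w$, and $\nabla_i$ for the gradient in $w_i$.

**Lemma 2:** On $\mathcal G(\Lambda)$, each of
$$\|h_p^L-\bar h_p^L\|,\qquad\|\nabla_i\Gamma\|,\qquad\|\nabla^2\Gamma\|,\qquad\|DH-D\bar H\|$$
is $\prec\Lambda^3n^{-1/2}$. The first bound also holds for any $(S,s,g)$ with $|S|=k$ such that $|\langle w_i^l,g\rangle|\le\Lambda$ and $|\langle a_i,g\rangle|\le\Lambda$ for all $i\in S$ and all $l$.

*Proof.* Let $|M^l|$ denote the entrywise absolute value. Its off-diagonal part has norm at most $Ck\Lambda n^{-1/2}\le n^{-1/3}$. Expand a product according to the positions of its off-diagonal factors, and apply (7) to each diagonal run. In both the $\ell_2$ and $\ell_\infty$ operator norms,

$$\big\||M^{l+j}|\cdots|M^{l+1}|\big\|\le Cq^j(1+Cn^{-1/3})^j\le Cq^j.\tag{16}$$

The vector $h_p^L$ is a polynomial in the local variables
$$\beta_i^l,\qquad\zeta_i^l=\langle w_i^l,g_p\rangle,\qquad \mu_{ij}^l=\langle w_i^l,a_j\rangle\qquad(i\ne j\text{ in }S_p).$$
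We treat variables of different layers as distinct, also in the tied case. Their number is $\prec1$.

Unroll (8). Each differentiation replaces one factor by a matrix or vector with a single bounded entry. By (16), $h_p^L$ and its partial derivatives up to order three are

$$\prec1+\max_{i,l}|\zeta_i^l|\prec\Lambda.\tag{17}$$

This remains true when $\mu$ is scaled toward zero, and $\bar h_p^L$ is the value at $\mu=0$.

Put $\Gamma_p=\frac12\|h_p^L\|^2-\frac12\|\bar h_p^L\|^2$, so that $\Gamma=n^{-1}\sum_p\Gamma_p$. The partial derivatives of $\Gamma_p$ and of $h_p^L-\bar h_p^L$ up to order three are $\prec\Lambda^2$. Both functions vanish identically at $\mu=0$. By the mean value theorem, they and their derivatives of order at most two in $(\beta,\zeta)$ alone are $\prec\Lambda^3n^{-1/2}$. This proves the first bound and its extension.

The local variables are affine in $\mathbf w$. For any $d\in\mathbb R^n$,

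$$\sum_{p\in I_i}\big(\langle d,a_i\rangle^2+\langle d,g_p\rangle^2\big)\le Cn\|d\|^2,\qquad\sum_{p\in I_i}\sum_{j\in S_p\setminus\{i\}}\langle d,a_j\rangle^2\prec\|d\|^2.\tag{18}$$

The first inequality follows from $\|\xi\|+\|Z\|\le C\sqrt n$. For the second we use the matrix Chernoff bound [17]. For independent positive semidefinite $n\times n$ matrices $X_p$ with $\|X_p\|\le k$ and $\|\sum\mathbb EX_p\|\le\nu$, it gives
$$\Pr\Big(\Big\|\sum X_p\Big\|\ge\tau\Big)\le n(e\nu/\tau)^{\tau/k}\qquad(\tau\ge e\nu).$$
Take $X_p=1_{\{i\in S_p\}}\sum_{j\in S_p\setminus\{i\}}a_ja_j^\top$, $\nu=Pk^2\|A\|^2/m^2\le Cn^{2\delta}$ and $\tau=n^{3\delta}$.

The chain rule, Cauchy–Schwarz and (18) now give
$$\begin{aligned}
\|\nabla_i\Gamma\|&\prec n^{-1}\sqrt n\,\big(\Lambda^3n^{-1/2}\sqrt n+\Lambda^2\big),\\
\|\nabla^2\Gamma\|&\prec n^{-1}\big(\Lambda^3n^{-1/2}\,n+\Lambda^2\sqrt n+\Lambda^2\big),\\
\|DH-D\bar H\|&\prec n^{-1/2}\big(\Lambda^3n^{-1/2}\sqrt n+\Lambda^2\big).
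\end{aligned}$$
Each right side is $\prec\Lambda^3n^{-1/2}$. ∎

Since the decoupled model separates over rows, Lemma 2 also gives $\|\nabla^2F\|\le C$, $\|DH\|\le C$ and $\|H\|\le C\sqrt m$ on $\mathcal G(\Lambda)$.

### 4.4. Training the fixed-sign model

Call $\mathbf w$ *$t$-close* if $\max_i\|w_i-\bar w_i(t)\|\le n^{-1/2+1/25}$. For $t\le T$, Lemma 1 shows that these weights form a convex subset of $\mathcal G(n^{1/20})$. On it, $\|\nabla^2\Gamma\|\le n^{-1/4}$.

On $\mathcal D$ we have

$$\nabla^2f_i=D\Phi^\top\,\nabla^2Q\,D\Phi+O(\|\nabla Q\|),\tag{19}$$

where the first term is positive semidefinite and bounded. On $t$-close weights, the gradient step for $f_i$ therefore has Lipschitz constant at most
$$1+C\eta\|\nabla Q(\Phi(\bar w_i(t)))\|+Cn^{-1/4}.$$
By Lemma 1(a), the product of these constants over $t\le T$ is at most $C$.

Consider two sequences $\mathbf z,\mathbf z'$ that start at the initialization and are $\tau$-close for all $\tau<t$, where $t\le T$. If they follow gradient descent on $\bar F$ with additive errors $E(\tau)$ and $E'(\tau)$, then

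$$\|z_i(t)-z_i'(t)\|\le C\sum_{\tau<t}\|E_i(\tau)-E_i'(\tau)\|.\tag{20}$$

If they instead follow gradient descent on $F$ with such errors, then

$$\|\mathbf z(t)-\mathbf z'(t)\|\le CT\max_{\tau<t}\|E(\tau)-E'(\tau)\|.\tag{21}$$

To obtain (21), include $-\eta\nabla\Gamma$ in the errors of (20) and take the Euclidean norm over $i$. The extra term is at most $CTn^{-1/4}\max_{\tau<t}\|\mathbf z(\tau)-\mathbf z'(\tau)\|$. It is absorbed after maximizing over epochs up to $t$.

In each application below, the resulting bound implies $t$-closeness, so the hypothesis follows by induction on $t$.

**Lemma 3:** Let $\tilde{\mathbf w}(t)$ be gradient descent on $F$ with step $\eta$, started at the initialization. For $t\le T$,
$$\max_i\|\tilde w_i(t)-\bar w_i(t)\|\prec n^{-1/2},\qquad|\langle\tilde w_i^l(t),g_p\rangle|\le C\sqrt{\log n}\quad(i\notin S_p).$$

*Proof.* Set $\mathbf z^{[0]}=\bar{\mathbf w}$. Let $\mathbf z^{[j+1]}$ follow gradient descent on $\bar F$ with errors $-\eta\nabla\Gamma(\mathbf z^{[j]}(t))$, for $j\le j_0=\lceil5B\rceil$.

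Suppose the rows of $\mathbf z^{[j]}(t)$ are at distance $\prec n^{-1/2}$ from those of $\bar{\mathbf w}(t)$ for all $t\le T$. Then $\mathbf z^{[j]}(t)\in\mathcal G(\Lambda)$ with $\Lambda\prec1$. Lemma 2 and (20) give the same property for $\mathbf z^{[j+1]}$. The number of rounds depends only on $B$, so the property holds for all $j\le j_0+1$.

Let $\mathsf d_j=\max_{t\le T}\|\mathbf z^{[j+1]}(t)-\mathbf z^{[j]}(t)\|$. Then $\mathsf d_0\le\sqrt m$, and (20) gives
$$\mathsf d_j\le CTn^{-1/4}\mathsf d_{j-1}\le n^{-1/5}\mathsf d_{j-1}.$$
Hence $\mathsf d_{j_0}\le1/n$. So $\mathbf z^{[j_0+1]}$ follows gradient descent on $F$ with errors of norm at most $1/n$. By (21), it stays within $CT/n$ of $\tilde{\mathbf w}$. This proves the first bound.

Now fix $p$, and let $\hat{\mathbf w}(t)$ be gradient descent on $F-\|h_p^L\|^2/(2n)$. This trajectory is independent of $g_p$, so
$$|\langle\hat w_i^l(t),g_p\rangle|\le C\sqrt{\log n}\,\|\hat w_i^l(t)\|$$
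for all $i$, $l$ and $t\le T$. While $\hat{\mathbf w}(t)$ is $t$-close, the variables $\zeta$ of sample $p$ are therefore $\prec1$. By the first bound in (17), the omitted gradient has norm $\prec n^{-1/2}$. Then (21) gives $\|\hat{\mathbf w}(t)-\tilde{\mathbf w}(t)\|\prec n^{-1/2}$.

For $i\notin S_p$, the omitted gradient has no component in row $i$. So (20) gives
$$\|\hat w_i(t)-\tilde w_i(t)\|\le CTn^{-1/4}\max_{\tau<t}\|\hat{\mathbf w}(\tau)-\tilde{\mathbf w}(\tau)\|\le n^{-2/3}.$$
Since $\|g_p\|\le2\sqrt n$, the second bound follows. ∎

### 4.5. Returning to soft-thresholding

Take $C_0$ large enough that the second bound of Lemma 3 is at most $\omega/4$. Put $\Lambda_*=n^{1/(20B)}$ and
$$\mathcal V=\big\{\mathbf w\in\mathcal G(\Lambda_*):\ |\langle w_i^l,g_p\rangle|\le\omega/2\ \text{ for all }l,p\text{ and }i\notin S_p\big\}.$$
This set is convex. By Lemmas 1 and 3, it contains the ball of radius $1/n$ around $\tilde{\mathbf w}(t)$ for each $t\le T$.

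**Lemma 4:** Let $\mathbf w\in\mathcal G(\Lambda_*)$, let $x\in\mathcal X$ have support $S$ and signs $s$, and let $y=Ax+\sigma g$. Suppose that for $1\le l\le l_*$, the quantity $\epsilon_l|\langle w_i^l,g\rangle|$ is at most $1/2$ for $i\notin S$ and at most $\Lambda_*$ for $i\in S$.

(a) For $0\le l\le l_*$, the vector $x^l$ is supported in $S$ and $\|x^l-x\|_\infty\le C\Lambda_*\lambda_l$.

(b) If $l_*=L$ and $\|A_S^\top g\|_\infty\le\Lambda_*$, then $\psi=(x^L-x)_S/\lambda_L-h^L$ has norm at most $n^{-23B}$. For a training sample, the same bound holds on $\mathcal V$ for the Lipschitz constant of $\psi$ and for its backpropagation Jacobian.

*Proof.* Let $d^l=(x^l-x)_S/\lambda_l$, so that $\|d^0\|_\infty\le1$. If $x^{l-1}$ is supported in $S$, then
$$d^l=M^ld^{l-1}+\epsilon_l(W^lg)_S-s^l,$$
where $s^l\in[-1,1]^S$ and $s_i^l=\operatorname{sign}x_i^l$ whenever $x_i^l\ne0$. Inductively, (16) gives $\|d^l\|_\infty\le C\Lambda_*$. Off $S$, the argument of $\mathcal S_{\lambda_l}$ has magnitude at most
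$$\lambda_l\big(1/2+Ck\Lambda_*^2n^{-1/2}\big)<\lambda_l .$$
This proves (a).

Let $L_0=\lfloor(\log_2n)/(2B)\rfloor$, which is less than $L$ by A2 and A3. For $l>L-L_0$,
$$C\Lambda_*\lambda_l\le C\Lambda_*n^{1/(2B)}\sigma\log n<n^{1/B}\sigma .$$
So in these layers every unit in $S$ is strictly active with the correct sign. Comparing with (8),
$$\psi=M^L\cdots M^{L-L_0+1}\big(d^{L-L_0}-h^{L-L_0}\big).$$
By (16), the matrix product and its derivative in $\mathbf w$ are $\prec n^{-25B}$.

The last factor has norm at most $n$. For a training sample, its increments on $\mathcal V$ and its backpropagated derivatives are dominated entrywise by a linear recursion with matrices $|M^l|$, because $\mathcal S_\lambda$ has slopes in $[0,1]$. The forcing in that recursion is $\prec\sqrt n$ per unit change of $\mathbf w$. By (16), the Lipschitz constant and the Jacobian norm of the last factor are also at most $n$. The product rule proves (b). ∎

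### 4.6. Proof of Theorem 1

Put $\Psi=n^{-1/2}(\psi_p)_{p\le P}$. On $\mathcal V$, Lemma 4 gives
$$\mathcal L/(n\lambda_L^2)=\tfrac12\|H+\Psi\|^2,$$
and the norm, Lipschitz constant and Jacobian norm of $\Psi$ are at most $n^{-20B}$. Thus (3) is a step of size $\eta$ against
$$G=(DH+D\Psi)^\top(H+\Psi),\qquad\text{with}\quad\|G-\nabla F\|\le n^{-2}.$$
By (21) and induction,

$$\|\mathbf w(t)-\tilde{\mathbf w}(t)\|\le CTn^{-2}\le\frac1{2n}\qquad(t\le T).\tag{22}$$

In particular, these iterates lie in $\mathcal V$.

**Training loss for $\alpha<1$.** Differentiating in $u^L$, or in the shared $u$, and using $K\succeq cnI$ gives $\|D\bar H^\top r\|\ge c\epsilon\|r\|$ for every $r$. By Lemma 2, the same holds for $DH$ on $\mathcal V$.

Suppose $\mathbf w$ and $\mathbf w^+=\mathbf w-\eta G(\mathbf w)$ lie in $\mathcal V$, and let $r=(H+\Psi)(\mathbf w)$. Consider
$$\mathbf z\mapsto\tfrac12\|H(\mathbf z)+\Psi(\mathbf w)\|^2 .$$
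By (17), its Hessian differs from $\nabla^2F$ by $o(1)$, so it is bounded on $\mathcal V$. Its gradient at $\mathbf w$ is $DH^\top r$, which differs from $G$ by at most $n^{-20B}\|r\|$. The step therefore decreases this function by at least $c\eta\epsilon^2\|r\|^2$. Replacing $\Psi(\mathbf w)$ by $\Psi(\mathbf w^+)$ changes the residual by at most $Cn^{-20B}\|r\|$. Hence
$$\mathcal L(\mathbf w^+)\le(1-c\eta\epsilon^2)\,\mathcal L(\mathbf w).$$

This proves (4) up to epoch $T$, when the residual is smaller than any power of $1/n$. Each later step has length at most $C\|r\|$. By induction, these lengths decay geometrically and sum to less than $1/(2n)$. So all later iterates stay within $1/n$ of $\tilde{\mathbf w}(T)$, and (4) holds for every $t$.

**Training loss for $\alpha>1$.** For $t_0\le t\le T$, Lemma 1(b), Lemma 3 and (22) give

$$\max_i\|w_i(t)-\bar w_i(\infty)\|\prec n^{-1/2}.\tag{23}$$

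By (12), $\bar F=m\epsilon^2(\alpha-1+o(1))/2$. By Lemma 2, $\|H+\Psi-\bar H\|^2=o(m\epsilon^2)$. Multiplying by $n\lambda_L^2=n\sigma^2/\epsilon^2$ gives (6).

In the tied case, $D\Phi$ is block triangular with bounded inverse. Moreover $\nabla^2Q\succeq c\epsilon^2I$, and $\|\nabla Q\|\le n^{-1/4}$ on $T$-close weights. By (19) and Lemma 2, $\nabla^2F\succeq c\epsilon^2I$ there. So the gradient step for $F$ is $(1-c\eta\epsilon^2)$-Lipschitz on that set.

The set contains $\tilde{\mathbf w}(t)$ for $T/2\le t\le T$. Successive steps therefore shrink geometrically, and $\|\nabla F(\tilde{\mathbf w}(T))\|\le n^{-2}$. Whenever $\mathbf w(t)$ is within $1/n$ of $\tilde{\mathbf w}(T)$,
$$\|\mathbf w(t+1)-\tilde{\mathbf w}(T)\|\le(1-c\eta\epsilon^2)/n+2n^{-2}\le1/n .$$
Thus (23) and (6) persist for all $t\ge T$.

We have now shown that $\mathbf w(t)\in\mathcal V$ and (23) hold at every epoch for which (5) is asserted, for either range of $\alpha$.

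**Test error.** Fix any $\mathbf w\in\mathcal V$ and $x\in\mathcal X$, with support $S$ and signs $s$. Write $(v^{(i)},b^{(i)})=\Phi(w_i)$. For fresh noise $\sigma g$, let $Y$ be the maximum of all $|\langle w_i^l,g\rangle|$ and $|\langle a_i,g\rangle|$. The rows have bounded norm, so $\Pr(Y>\tau)\le n^{2B}e^{-c\tau^2}$.

If $Y\le\omega/2$, then Lemma 4 applies with $l_*=L$. With Lemma 2 and (9), it shows that the error vanishes off $S$ and that, for $i\in S$,
$$(x_i^L-x_i)/\sigma=\langle a_i+v^{(i)},g\rangle-\omega b^{(i)}s_i+O(n^{-1/4}).$$
For large $C_0$, the complementary event has probability at most $1/n$. Restricting to $Y\le\omega/2$ thus changes the second moment of the Gaussian main term by $o(1)$.

If $2^{j-1}\omega<Y\le2^j\omega$ for some $j\ge0$, then Lemma 4(a) applies with $l_*=\max(L-j-2,0)$, and $\lambda_{l_*}\le C2^j\omega\sigma$. Since $\|W^lA\|\le Cm$, each of the at most $j+2$ remaining layers satisfies
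$$\|x^l-x\|\le Cm\big(\|x^{l-1}-x\|+2^j\omega\sigma\big).$$
So $\|x^L-x\|\le\sigma n^{C(j+1)}$. For large $C_0$, these events contribute to the risk at most
$$\sigma^2\sum_{j\ge0}n^{C(j+1)}e^{-c4^j\omega^2}=o(\sigma^2).$$

Since $v^{(i)}\perp a_i$, we conclude that, uniformly in $\mathbf w\in\mathcal V$ and $x\in\mathcal X$,
$$\mathcal R(\mathbf w,x)=\sigma^2\sum_{i\in S}\Big(1+\|v^{(i)}\|^2+\big(\omega b^{(i)}\big)^2+o(1)\Big).$$
At initialization $v^{(i)}=0$ and $b^{(i)}=1$, which gives the first assertion of the theorem. Under (23), Lemma 1(b) makes each summand $\rho(\alpha)+o(1)$, which gives (5). ∎

### 4.7. Proof of Theorem 2

Condition on the supports. The $Pk$ nonzero target entries and the observations have a joint density on $\mathbb R^{Pk}\times\mathbb R^{Pn}$. For fixed observations, the target entries that can be fitted lie in the image of the locally Lipschitz map
$$\mathbb R^{mn}\to\mathbb R^{Pk},\qquad W\mapsto\big(x^L(y_p)_{S_p}\big)_{p\le P}.$$
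This image has Lebesgue measure zero when $mn<Pk$. The set of data that can be fitted is a countable union of compact sets, hence measurable. Fubini's theorem completes the proof. ∎

## 5. CONCLUSION

Under A1–A3, gradient descent from the ISTA weights first cancels the shrinkage bias and then fits the noise. The first stage removes a logarithmic factor from the test error. The second produces the sample threshold $mn/k$ and the factor $\rho(\alpha)$, so the optimization threshold and the peak of the test error coincide.

The results are asymptotic, and the proof gives a small exponent $\delta$ and, for tied weights, a large $\theta_0$. They do not cover uncoupled weights, learned thresholds, amplitudes near the noise level, or unfolded ADMM. For the untied network with $\alpha>1$, they leave open whether gradient descent leaves the plateau after epoch $n^\delta$.
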